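# How Many Input Parameters Reveal the Discontinuity of a Universal Reservoir?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reservoir is universal if it approximates every target when only its readout is trained. Sugiura, Ariizumi, Asai, and Azuma proved that a bounded universal reservoir with $m$ outputs is discontinuous on a dense set. We determine how many input parameters must be varied to observe a discontinuity: exactly $\lceil m/2\rceil$. With that many parameters, the response has dense discontinuities on almost every affine family of inputs. With fewer, one universal reservoir responds continuously to all affine, analytic, and more general tame families. For unbounded gain, the answer does not grow with $m$. Two parameters reveal it almost surely, whereas a universal reservoir with three outputs can be infinitely differentiable along a random segment with probability arbitrarily close to one. As a by-product, every Euclidean space admits an injection into $\mathbb R^3$ that is continuous on every line.

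**Keywords:** reservoir computing; universality; linear continuity; invariance of dimension; Besicovitch set

**MSC:** 26B05; 54F45; 41A65; 03C64; 28A75

## 1. Introduction

Reservoir computing approximates an input–output system by a fixed dynamical system, the reservoir, followed by a trained static map, the readout [1,2]. Most universality theorems let the reservoir depend on the target and the accuracy [3,4]. Sugiura et al. study the stronger requirement that one reservoir serve every target. They introduced a sufficient condition, the neighborhood separation property [5], showed that it can hold with finitely many outputs [6], and proved that it is necessary for bounded reservoirs [7]. They also proved in [7] that such a reservoir has dense discontinuities, and interpreted this as extreme sensitivity to the input.

In an experiment, sensitivity is measured by varying a few parameters of the input, such as an amplitude, a frequency, or a mixing ratio. The proof in [7] finds a discontinuity in a family with $m+1$ parameters, where $m$ is the number of outputs. We ask how many parameters are needed. We ask the same question about unbounded gain, by which we mean failure of a Lipschitz bound. Table 1 gives both answers.

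**Table 1.** Response of a universal reservoir with $m$ outputs to families with $k\ge1$ parameters.

| Regularity | When it can be achieved | In all other cases |
|---|---|---|
| Continuous | $m\ge 2k+1$, on all tame families at once (Theorem 1) | Dense discontinuities on almost every simplex (Theorem 2) |
| Lipschitz, even $C^\infty$ | $k=1$ and $m\ge3$, with probability arbitrarily close to one (Theorem 3) | Nowhere locally Lipschitz on almost every simplex (Theorems 2 and 4) |

Roig et al. [8] extended the characterization in [7] to discrete time and studied numerically whether separation at finite resolution can coexist with smooth responses. Adams et al. [9] bound the size of the discontinuities of injective maps on spaces that do not embed in $\mathbb R^m$. Our question concerns the families on which discontinuities appear.

Discontinuous functions that are continuous on all lines or analytic curves are classical [10], and the discontinuity sets of functions continuous on lines or flats have been studied in detail [11,12]. Here, such a function must also be injective and lower the dimension. To our knowledge, it was not known that this is possible even from $\mathbb R^4$ to $\mathbb R^3$. We credit the classical tools where they are used.

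Section 2 fixes the setting. Section 3 treats continuity, and Section 4 treats gain.

## 2. Preliminary

We use the setting of [7]. Let $A\subset\mathbb R^n$ be compact and convex with more than one point, and let $K>0$. For $T\in[0,\infty)$, let $V_T$ be the convex set of $K$-Lipschitz functions $[-T,0]\to A$. Define $V$ similarly on $(-\infty,0]$. Put $V^{\rm res}=\bigcup_TV_T$, and write $\lambda(v)\in[0,\infty]$ for the length of an input. The distance between inputs is

$$d(v,v')=\sup_{\tau}\|v(\tau)-v'(\tau)\|\,w(-\tau)+|\theta(\lambda(v))-\theta(\lambda(v'))|,$$

where $\tau$ ranges over their common domain. The weight $w:[0,\infty)\to(0,1]$ is non-increasing and tends to zero. The function $\theta$ is bounded, continuous, and strictly increasing, with $\theta(\infty)=\lim_{t\to\infty}\theta(t)$. We choose $w$ and $\theta$ as in [7, Proposition 1], so that $\overline{V^{\rm res}}=V^{\rm res}\cup V$ is a compact metric space.

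**Definition 1.** A *reservoir* is a map $f:V^{\rm res}\to\mathbb R^m$. It is *universal* if every uniformly continuous function $V^{\rm res}\to\mathbb R$ is a uniform limit of functions $p\circ f$ with $p$ polynomial.

**Proposition 1** ([7, Theorem 1]). *A bounded reservoir is universal if and only if it has a uniformly continuous left inverse on its image.*

Every universal reservoir is injective, and our negative results use only this consequence of universality.

### 2.1. Coordinates

Consider the function $\lambda(v)/(1+\lambda(v))$, with value $1$ on $V$, and the components of $v(-\min\{r,\lambda(v)\})$ for rational $r\ge0$. They are continuous and separate the points of $\overline{V^{\rm res}}$. Rescale them affinely into $[0,1]$ and list them as $\xi_1,\xi_2,\dots$. This gives a topological embedding

$$\xi:\overline{V^{\rm res}}\to Q=[0,1]^{\mathbb N}$$

that is affine on each $V_T$.

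A *cut* is a triple $(l,\alpha,\beta)$ with $l\in\mathbb N$ and rational $\alpha<\beta$. A map $F:Q\to\mathbb R^m$ *separates* it with margin $\eta>0$ if

$$x_l\le\alpha,\quad x'_l\ge\beta\quad\Longrightarrow\quad\|F(x)-F(x')\|\ge\eta .$$

Fix an enumeration of the cuts. Both of our constructions use the following lemma.

**Lemma 1.** *Let $\varepsilon>0$, and let $F_0,F_1,\dots:Q\to\mathbb R^m$ be bounded Borel maps. Suppose that, for $j\ge1$, the map $F_j$ separates the $j$th cut with margin $\eta_j$ and*

$$\sup_Q\|F_j-F_{j-1}\|\le\kappa_j:=2^{-j-1}\min\{\varepsilon,\eta_1,\dots,\eta_{j-1}\}.\tag{1}$$

*Then $F_j$ converges uniformly to an injective map $F$ within $\varepsilon/2$ of $F_0$, and $F\circ\xi$ is a bounded, Borel, universal reservoir.*

**Proof of Lemma 1.** Summing (1) gives $\|F-F_0\|\le\varepsilon/2$ and $\|F-F_j\|\le\eta_j/4$. Thus, $F$ separates every cut. For given $l$ and $r>0$, finitely many cuts suffice to separate all pairs with $|x_l-x'_l|\ge r$. Hence, $F$ is injective and every coordinate of $F^{-1}$ is uniformly continuous. The map $\xi^{-1}$ is uniformly continuous by compactness, so Proposition 1 applies. $\square$

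### 2.2. Families of Inputs

Let $\Delta_k$ be the standard $k$-simplex, with $k\ge1$. A *$k$-parameter family* is a continuous map $h:\Delta_k\to V^{\rm res}$, and the *response* to it is $f\circ h$.

The word *definable* refers to the structure $\mathbb R_{\rm an,exp}$. Its sets and maps are those described by first-order formulas in polynomials, the exponential function, and analytic functions restricted to compact boxes. We use the following facts [13,14].

- **(D1)** A definable set has a dimension, which is not increased by closure or by definable maps. Sets of dimension zero are finite. If $S\subset\mathbb R^{j+1}$ has dimension at most $j$, the points of $\mathbb R^j$ over which $S$ has an infinite fiber form a definable set of dimension less than $j$.
- **(D2)** A definable function on $\mathbb R^j$ is continuous outside a closed definable set of dimension less than $j$.
- **(D3)** A definable function of one variable is bounded near $+\infty$ by some iterate $\exp_N$ of the exponential function.

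**Definition 2.** A family $h$ is *tame* if every $\xi_l\circ h$ is definable.

This holds whenever the length and the value $h(s)(\tau)$ are definable functions of $(s,\tau)$. Examples are analytic families, splines with moving knots, and inputs generated by ReLU or tanh networks with $k$ latent variables. A *simplex*

$$h(s)=s_0v_0+\dots+s_kv_k\qquad(v_0,\dots,v_k\in V_T)\tag{2}$$

is tame for arbitrary vertices. For $k=1$, we call it a *segment*.

A *test set* is a compact convex set $C\subset V_T$ of finite affine dimension $D>m$. Every nonempty open subset of $V^{\rm res}$ contains one, because the cubes constructed in [7, Lemma 2] are affine. We identify $C$ with a convex body in $\mathbb R^D$. A *random simplex in $C$* is (2) with independent, uniformly distributed vertices. If $f$ is Borel, the events that $f\circ h$ is continuous or $M$-Lipschitz are coanalytic and hence measurable.

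**Remark 1.** Restrict a random simplex to a nondegenerate $k$-simplex in $\Delta_k$ with rational vertices. The new vertex tuple is an invertible linear image of the old one, so its law is absolutely continuous. Therefore, an almost sure property of random simplices holds almost surely for all these countably many restrictions.

## 3. Necessary and Sufficient Number of Outputs for Continuous Responses

The two theorems of this section locate the threshold for continuity.

**Theorem 1.** *Let $m\ge2k+1$. There is a bounded, Borel, universal reservoir $f:V^{\rm res}\to\mathbb R^m$ whose response to every tame $k$-parameter family is continuous. It can be chosen within any uniform distance $\varepsilon>0$ of any uniformly continuous reservoir $f_0:V^{\rm res}\to\mathbb R^m$.*

**Theorem 2.** *Let $m\le2k$, let $C$ be a test set, and let $f:C\to\mathbb R^m$ be Borel and injective. For almost every random $k$-simplex $h$ in $C$, the discontinuities of $f\circ h$ are dense in $\Delta_k$.*

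The reservoir in Theorem 1 has dense discontinuities, and tame families pass through all of them. The responses stay continuous because each discontinuity is approached only through regions too thin for a tame family to follow. Hiding a single discontinuity in a thin horn is an idea of Scheeffer and Lebesgue; see [10]. We combine it with the Federer–Fleming projection onto a skeleton [15] and the general position argument of the Menger–Nöbeling theorem [16].

For a continuous function $g$ on $(0,\delta]$ with $0<g(t)\le t$, define the horn

$$\mathcal H_j(g,\delta)=\{x\in\mathbb R^j:\ 0<x_1\le\delta,\ \ 0<x_{i+1}\le g(x_i)\ \ (i<j)\}.$$

Define $\rho$ on $(0,1]$ by $\rho(1/i)=1/\exp_i(i+1)$ and linear interpolation. Then $0<\rho(t)\le t$. By (D3), $\rho$ lies below every positive definable function near $0$.

**Lemma 2.** *Every definable set $S\subset\mathbb R^j$ of dimension less than $j$ is disjoint from $\mathcal H_j(\rho,\delta)$ for some $\delta>0$.*

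**Proof of Lemma 2.** It suffices to find a horn $\mathcal H_j(g,\delta)$ that misses $S$ and has definable $g$. We use induction on $j$. For $j=1$, the set $S$ is finite.

Let $S\subset\mathbb R^{j+1}$ have dimension at most $j$, and put

$$u(x)=\inf\big(\{1\}\cup\{y>0:(x,y)\in S\}\big)\qquad(x\in\mathbb R^j).$$

By (D1) and (D2), $u$ is positive and continuous outside a closed definable set of dimension less than $j$. Choose a definable horn $\mathcal H_j(g,\delta)$ that misses this set. For small $t>0$, the part of the horn with $x_j\ge t$ is nonempty and compact. Let $\nu(t)>0$ be the minimum of $u$ on that part.

The function $\nu$ is definable, so it is continuous on some $(0,\delta']$ with $\delta'\le\delta$. Every $(x,y)\in\mathcal H_{j+1}(\min\{g,\nu/2\},\delta')$ satisfies $0<y\le\nu(x_j)/2<u(x)$. Hence, $(x,y)\notin S$. $\square$

A cube has no continuous retraction onto its boundary. The next lemma gives a retraction that is continuous on all definable sets of lower dimension.

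**Lemma 3.** *There is a Borel map $R_j:[0,1]^j\to\partial[0,1]^j$ that fixes the boundary and whose restriction to every definable set of dimension less than $j$ is continuous and definable.*

**Proof of Lemma 3.** The curve given by $x_1=t$ and $x_{i+1}=\rho(x_i)/2$, for $0<t\le1/2$, lies in the interior of $\mathcal H_j(\rho,1)$ and tends to the origin. Subdividing it gives points $p_0,p_1,\dots$ and closed boxes $U_1,U_2,\dots$ in that interior, such that $p_{N-1},p_N\in\operatorname{int}U_N$ and $U_N$ shrinks to the origin.

Let $\psi_N$ be the identity outside $U_N$. Inside $U_N$, let it map each segment from $p_N$ to $y\in\partial U_N$ affinely onto the segment from $p_{N-1}$ to $y$. This is a piecewise linear homeomorphism of the cube.

Let $P_0$ be the radial projection from $p_0$ onto the boundary of the cube, and put $P_N=P_{N-1}\circ\psi_N$. Then $P_N$ is continuous and semialgebraic on $[0,1]^j\setminus\{p_N\}$, fixes the boundary, and equals $P_{N-1}$ outside $U_N$.

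Let $S$ be a definable subset of the cube of dimension less than $j$. By Lemma 2, there is $N_0$ such that $S\cap U_N=\emptyset$ for $N\ge N_0$. For these $N$, we have $p_N\notin S$ and $P_N|_S=P_{N_0}|_S$. Taking $S$ to be a point shows that $R_j=\lim_NP_N$ exists everywhere. This limit is Borel, and $R_j|_S=P_{N_0}|_S$ for general $S$. $\square$

Call a map $F:Q\to\mathbb R^N$ *admissible* if it is bounded and Borel, and $F\circ x$ is continuous and definable for every continuous $x:\Delta_k\to Q$ with definable coordinates.

**Lemma 4.** *Let $m\ge2k+1$, and let $F:Q\to\mathbb R^m$ be admissible. For every cut, there are admissible maps arbitrarily close to $F$ in the uniform norm that separate it.*

**Proof of Lemma 4.** Let the cut be $(l,\alpha,\beta)$. Take a cubical grid in $\mathbb R^{m+1}$ with mesh $\delta\le(\beta-\alpha)/3$. For $j>k$, map its $j$-skeleton to its $(j-1)$-skeleton by a copy of $R_j$ on each closed $j$-face. These copies agree on overlaps.

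A compact definable subset of the $j$-skeleton of dimension at most $k$ meets finitely many faces. By Lemma 3, the map is continuous and definable on that subset. The image is again compact and definable, with dimension at most $k$.

Let $\Pi$ be the composition of these maps for $j=m+1,\dots,k+1$. It moves each coordinate by at most $\delta$. By the preceding paragraph, $x\mapsto\Pi(F(x),x_l)$ is admissible. Its image lies in a finite union $P$ of closed $k$-faces.

For $c\in\mathbb R^m$, put $L_c(y,t)=y+tc$. The kernel of $L_c$ is spanned by $(-c,1)$. The differences of points of $P$ lie in finitely many linear subspaces of dimension at most $2k+1\le m$. For almost every $c$, none of them contains $(-c,1)$, so $L_c$ is injective on $P$. For such a $c$, define

$$F'(x)=L_c\big(\Pi(F(x),x_l)\big).$$

This map is admissible, and $\|F'-F\|\le\sqrt m\,\delta+(1+\delta)\|c\|$ can be made arbitrarily small.

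If $x_l\le\alpha$ and $x'_l\ge\beta$, the corresponding points of $P$ are at least $(\beta-\alpha)/3$ apart. Since $P$ is compact and $L_c|_P$ is injective, the distance between their images has a positive lower bound. $\square$

**Proof of Theorem 1.** Extend $f_0$ continuously to $\overline{V^{\rm res}}$. By the Stone–Weierstrass theorem, there is a polynomial map $F_0$ in finitely many coordinates with $\sup\|F_0\circ\xi-f_0\|<\varepsilon/2$. It is admissible.

Lemma 4 gives admissible maps $F_1,F_2,\dots$ that satisfy the hypotheses of Lemma 1. Let $F$ be their limit. Then $f=F\circ\xi$ is bounded, Borel, universal, and within $\varepsilon$ of $f_0$. For a tame family $h$, the response $f\circ h$ is the uniform limit of the continuous maps $F_j\circ\xi\circ h$. $\square$

For Theorem 2, we use the counting argument of Erdős [17] to find a van Kampen–Flores obstruction among the simplices with continuous response. The obstruction is verified by the standard Borsuk–Ulam argument [18, Chapter 5].

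**Proof of Theorem 2.** By Remark 1, it suffices to show that $f\circ h$ is continuous with probability zero. Suppose otherwise, and put $q=\lceil m/2\rceil+1\le k+1$. Passing to a face, we see that $f$ is continuous on the convex hull of $q$ independent uniform points with some probability $p>0$.

Sample $q$ groups of independent uniform points in $C$. Each group has three points, except that the last has one point when $m$ is odd. Call a simplex *transversal* if it has one vertex from each group.

Replacing one random vertex by three independent copies, and requiring an event for all three, changes its probability $p'$ to at least $(p')^3$ by Jensen's inequality. Repeating this shows that $f$ is continuous on all transversal simplices with probability at least $p^{3^q}>0$. Because $D\ge m+1$, any $m+2$ of the sampled points are almost surely affinely independent. Fix a sample with both properties. Then $f$ is continuous on the compact union $Y$ of the transversal simplices.

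Split $y\in S^{m+1}\subset\mathbb R^{m+2}$ into blocks, with two coordinates for each group of three points and one for a single point. For a block $(y',y'')$, give the three points the weights obtained from $(y',y'',0)$ by subtracting their median. Give a single point its coordinate as weight.

The resulting weight vector $a(y)$ is continuous, odd, and never zero. Each group has at most one positive and at most one negative weight, and at most $m+2$ weights are nonzero. Put

$$t(y)=\sum_va_v(y)^+,\qquad z(y)=\frac1{t(y)}\sum_va_v(y)^+\,v\in Y\quad\text{when }t(y)>0.$$

The map $y\mapsto\big(t(y),\,t(y)f(z(y))\big)\in\mathbb R^{m+1}$, extended by zero where $t(y)=0$, is continuous. By the Borsuk–Ulam theorem, it takes the same value at some $y$ and $-y$.

Since $a(y)\ne0$, we obtain $t(y)=t(-y)>0$ and $f(z(y))=f(z(-y))$. The points $z(y)$ and $z(-y)$ are convex combinations of disjoint subsets of an affinely independent set, so they are distinct. This contradicts injectivity. $\square$

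The proofs also determine when invariance of dimension holds for maps that are continuous only on flats.

**Corollary 1.** *Let $D>m$ and $1\le k\le D$. There is an injection $\mathbb R^D\to\mathbb R^m$ that is continuous on every $k$-dimensional affine subspace if and only if $m\ge2k+1$.*

**Proof of Corollary 1.** If $m\ge2k+1$, compose the map $F$ from the proof of Theorem 1 with a semialgebraic homeomorphism from $\mathbb R^D$ onto $(0,1)^D\times\{0\}\subset Q$. If $m\le2k$, apply the Borsuk–Ulam argument above to any groups of points in general position. No measurability is needed, because the map is continuous on every transversal simplex. $\square$

## 4. Gain of a Universal Reservoir

We now ask for a Lipschitz response. Here, outputs beyond the third give no further advantage.

**Theorem 3.** *Let $m\ge3$ and $\varepsilon>0$. Let $h$ be a random segment whose pair of endpoints has any Borel distribution on pairs of inputs of equal length. There is a bounded, Borel, universal reservoir $f:V^{\rm res}\to\mathbb R^m$ such that, with probability at least $1-\varepsilon$, the response $f\circ h$ is $C^\infty$ and within $\varepsilon$ of an affine function in the $C^1$ norm.*

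**Theorem 4.** *Let $k\ge2$, let $m$ be arbitrary, let $C$ be a test set, and let $f:C\to\mathbb R^m$ be Borel and injective. For almost every random $k$-simplex $h$ in $C$, the response $f\circ h$ is not Lipschitz on any nonempty open subset of $\Delta_k$.*

Thus, a universal reservoir can look almost linear in most one-parameter experiments, but not in two-parameter experiments. The proofs trace this difference to the existence of Besicovitch sets for lines and the smoothing effect of averaging over planes.

### 4.1. One Parameter

We use a compact set $\Gamma_0\subset\mathbb R^2$ with the following two properties.

- Its projection onto the first axis is $[0,1]$.
- The pairs $(a,b)$ for which the line $y=a+bt$ meets $\Gamma_0$ form a Lebesgue null set.

A suitable similar copy of the four-corner Cantor set has these properties. One of its projections is an interval, while almost all its projections are null by Besicovitch's theorem; see [19].

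**Proof of Theorem 3.** It suffices to treat $m=3$. Through $\xi$, we obtain a random segment in $Q$ with endpoints $x,x'$. Segments with $x=x'$ have constant response, and we disregard them.

Put $\varphi(x)=\sum_{l\ge1}z^lx_l\in[0,1]$, where $0<z<1/2$. For fixed $x\ne x'$, only finitely many such $z$ give $\varphi(x)=\varphi(x')$. By Fubini's theorem, we can fix $z$ so that $\varphi(x)\ne\varphi(x')$ almost surely.

*Step 1: a switch for each cut.* Let $(l,\alpha,\beta)$ be the $j$th cut. Almost surely, the map $x\mapsto(\varphi(x),x_l)$ sends the segment into a nonvertical line.

Compress and translate $\Gamma_0$ vertically into the strip $\alpha<y<\beta$. The lines meeting it still form a null set. The shear $(t,y)\mapsto(t,y+a'+b't)$ translates that null set by $(a',b')$. By Fubini's theorem, almost every translate of a null set has probability zero under any given distribution. A suitable small shear therefore gives a compact set $\Gamma$ in the strip that projects onto $[0,1]$ and almost surely misses the projected segment.

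By compactness, $\Gamma$ has an open neighborhood $U_j$ in the strip that the projected segment meets with probability less than $2^{-j}\varepsilon$. Cover $[0,1]$ by finitely many open intervals $I_i$ for which there are levels $y_i$ with $I_i\times\{y_i\}\subset U_j$. Take a smooth partition of unity $(\psi_i)$ on $[0,1]$ with $\operatorname{supp}\psi_i\subset I_i$, and put

$$g_j(x)=\sum_i\psi_i(\varphi(x))\,\mathbf 1[x_l>y_i].\tag{3}$$

Then $g_j=0$ where $x_l\le\alpha$, and $g_j=1$ where $x_l\ge\beta$.

Let $\mathcal S_j$ be the finite set of sums of subfamilies of $(\psi_i)$, and let $M_j\ge1$ bound their $C^j$ norms. Consider a segment whose projection misses $U_j$. At each of its points and for each $i$, either $\varphi(x)\notin\operatorname{supp}\psi_i$ or $x_l\ne y_i$. Hence, $g_j$ locally equals $\gamma\circ\varphi$ for some $\gamma\in\mathcal S_j$. Along the segment, $\varphi$ is affine with slope at most $1$ in absolute value. Thus, $g_j$ is $C^\infty$ there, with $C^j$ norm at most $M_j$.

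*Step 2: adding the switches.* We choose $c_1,c_2,\ldots\in\mathbb R^2$ successively and put

$$F_j=\Big(\varphi,\ \sum_{i\le j}c_ig_i\Big):Q\to\mathbb R^3.$$

By (3), the image of $F_{j-1}$ lies in the union $Y$ of the graphs of finitely many smooth curves $\zeta:[0,1]\to\mathbb R^2$. The differences $\zeta(t)-\zeta'(t)$ between two such curves form a null subset of $\mathbb R^2$. Choose $c_j$ outside that set, with $M_j\|c_j\|\le\kappa_j$ as in (1).

The compact sets $Y$ and $Y+(0,c_j)$ are disjoint. The map $F_j$ sends $\{x_l\le\alpha\}$ into the first and $\{x_l\ge\beta\}$ into the second, so it separates the $j$th cut. Lemma 1 gives a universal reservoir.

With probability at least $1-\varepsilon$, the projections of the segment miss all the $U_j$. Along such a segment, $\sum_jc_jg_j$ converges in every $C^r$ norm and has $C^1$ norm at most $\varepsilon$. The remaining component $\varphi$ is affine. $\square$

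### 4.2. Two Parameters

A Lipschitz map into a lower dimension can be injective on a set of positive measure; see, e.g., [20]. We therefore need more than a large set on which $f$ is Lipschitz. The next lemma shows that the positivity set of a Sobolev function is enough. It uses the divergence-free field tangent to the level sets of a Lipschitz map, a device familiar from [21].

Below, $\Omega$ is the open unit ball of $\mathbb R^D$, and $H^1(\Omega)$ is the space of $L^2$ functions with gradient in $L^2$.

**Lemma 5.** *Let $\chi\in H^1(\Omega)$ be a nonnegative Borel function such that $E=\{\chi>0\}$ has positive measure. If $m<D$, no Lipschitz map $G:\mathbb R^D\to\mathbb R^m$ is injective on $E$.*

**Proof of Lemma 5.** Let $r\le D-1$ be the largest rank that the derivative of $G$ has on a subset of $E$ of positive measure. Choose $r$ components of $G$ and $D-1-r$ coordinate functions whose gradients are independent on a subset of $E$ of positive measure. Call them $g_1,\dots,g_{D-1}$, and define a bounded vector field $Z$ by

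$$Z\cdot y=\det(y,\nabla g_1,\dots,\nabla g_{D-1}).$$

It is divergence-free in distributions: this is the Piola identity for smooth functions, and mollification extends it to Lipschitz functions. Moreover, $Z\cdot\nabla G_i=0$ almost everywhere on $E$, because the determinant then contains $r+1$ gradients of components of $G$.

Let $\psi=\eta\chi$ with $\eta\in C_c^\infty(\Omega)$. Both $\psi$ and $\nabla\psi$ vanish almost everywhere outside $E$. For every smooth $\Phi:\mathbb R^m\to\mathbb R$, we obtain

$$0=\int Z\cdot\nabla\big(\psi\,\Phi(G)\big)\,dz=\int\Phi(G)\,Z\cdot\nabla\psi\,dz.$$

Thus, the signed measure $(Z\cdot\nabla\psi)\,dz$ has zero image under $G$.

Suppose that $G$ is injective on $E$. The positive and negative parts of this measure are concentrated on disjoint $\sigma$-compact subsets of $E$, whose images are also disjoint and $\sigma$-compact. Both parts must therefore vanish, so $Z\cdot\nabla\psi=0$ almost everywhere. The same holds for $z_i\psi$, and hence

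$$\psi Z_i=Z\cdot\nabla(z_i\psi)-z_i\,Z\cdot\nabla\psi=0.$$

Since $\eta$ is arbitrary, $Z=0$ almost everywhere on $E$. This contradicts the choice of $g_1,\dots,g_{D-1}$. $\square$

For $D=2+e$ with $e\ge1$, write points as $(s,x)\in\mathbb R^2\times\mathbb R^e$. A pair $(a,B)\in\mathbb R^e\times\mathbb R^{e\times2}$ describes the plane $x=a+Bs$. Matrices carry the Frobenius norm. The next lemma is the standard $L^2$ smoothing estimate for plane integrals, in the form we need; compare [22].

**Lemma 6.** *For a bounded Borel set $\mathcal B$ of pairs $(a,B)$, the function*

$$b(s,x)=\int\mathbf 1_{\mathcal B}(x-Bs,B)\,dB\tag{4}$$

*belongs to $H^1(\Omega)$, and $\int_\Omega b\le\pi\operatorname{vol}(\mathcal B)$.*

**Proof of Lemma 6.** Put $\mathcal Tu(s,x)=\int u(x-Bs,B)\,dB$. Integrating first in $x$ gives $\|\mathcal Tu\|_{L^1(\Omega)}\le\pi\|u\|_{L^1}$, which proves the last assertion.

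Let $u$ be smooth and supported in a fixed ball. Taking the Fourier transform in $x$ gives

$$\widehat{\mathcal Tu}(s,\zeta)=\int \exp(-\mathrm i\,s\cdot B^{\mathsf T}\zeta)\,\hat u(\zeta,B)\,dB.$$

For $\zeta\ne0$, decompose $B$ orthogonally into the two coordinates $y=B^{\mathsf T}\zeta/\|\zeta\|$ and the remaining ones. The phase is $\|\zeta\|\,s\cdot y$. Plancherel's theorem in $s\in\mathbb R^2$ and the Cauchy–Schwarz inequality in the remaining coordinates give

$$\int|\widehat{\mathcal Tu}(s,\zeta)|^2\,ds\le\frac{\rm const}{\|\zeta\|^2}\int|\hat u(\zeta,B)|^2\,dB.$$

Hence, $\|\nabla_x\mathcal Tu\|_{L^2}\le{\rm const}\,\|u\|_{L^2}$. The identity $\partial_{s_i}\mathcal Tu=-\sum_j\partial_{x_j}\mathcal T(B_{ji}u)$ gives the same bound for $\nabla_s\mathcal Tu$. Approximating $\mathbf 1_{\mathcal B}$ in $L^2$ shows that $\nabla b\in L^2(\Omega)$. Finally, $b$ is bounded. $\square$

**Proof of Theorem 4.** By Remark 1 and passage to a face, it suffices to show that $f$ is Lipschitz on a random triangle with probability zero. If $D=2$, then $m=1$ and Theorem 2 applies. Let $D=2+e\ge3$, and suppose that the probability is positive.

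*Step 1: making most planes good.* Almost every triangle lies in a plane $x=a+Bs$ and contains the part of that plane above a disk with rational center and radius. The law of $(a,B)$ is absolutely continuous. Indeed, once the $s$-coordinates of the vertices are fixed in general position, $(a,B)$ is an invertible linear function of their $x$-coordinates.

By countability, there are a disk, a constant $M$, and a Borel set $\mathcal G$ of positive measure with the following property. For $(a,B)\in\mathcal G$, the part of the plane above the disk lies in $C$, and $s\mapsto f(s,a+Bs)$ is $M$-Lipschitz on the disk. Call these planes *good*. After an affine change of $s$, the disk is $\{\|s\|\le3\}$.

Let $(a_0,B_0)$ be a density point of $\mathcal G$, and replace $x$ by $(x-a_0-B_0s)/\delta$. This dilates the space of planes about $(a_0,B_0)$ and leaves $M$ unchanged. In the new coordinates, the volume of

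$$\mathcal B=\{\|a\|\le3,\ \|B\|\le2\}\setminus\mathcal G$$

tends to zero with $\delta$. Define $b$ by (4), and put

$$c=\frac{\operatorname{vol}\{\|B\|\le1\}}{1+2^e},\qquad E=\{z\in\Omega:b(z)<c\}.$$

By Lemma 6, $E$ has positive measure for small $\delta$. For $z\in\Omega$, the number $b(z)$ is the volume of the slopes $\|B\|\le2$ whose plane through $z$ is not good. In particular, $E\subset C$.

*Step 2: $f$ is Lipschitz on $E$.* Let $z=(s,x)$ and $z'=(s',x')$ be distinct points of $E$. Put $r=\|z-z'\|$ and $r'=r+\|s-s'\|\in[r,2r]$. Choose an orthonormal basis $\omega,\omega^\perp$ of $\mathbb R^2$ with $s-s'=\|s-s'\|\omega$. Then

$$s''=s+r\omega=s'+r'\omega$$

has norm at most $3$. For $\|B\|\le1$, define $B'$ by

$$B'\omega=\frac{x-x'+rB\omega}{r'},\qquad B'\omega^\perp=B\omega^\perp.$$

The plane through $z$ with slope $B$ and the plane through $z'$ with slope $B'$ meet above $s''$. We have $\|B'\|\le2$, and the affine map $B\mapsto B'$ has Jacobian $(r/r')^e\ge2^{-e}$.

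The slopes $B$ for which at least one of these planes is not good therefore have volume less than $c+2^ec=\operatorname{vol}\{\|B\|\le1\}$. Hence, some $B$ makes both planes good. Passing through their common point gives

$$\|f(z)-f(z')\|\le M(r+r')\le3M\|z-z'\|.$$

*Step 3: the contradiction.* Extend $f|_E$ componentwise to a Lipschitz map on $\mathbb R^D$. This extension is injective on $E$. By Lemma 6, $\chi=(c-b)^+$ belongs to $H^1(\Omega)$, and $E=\{\chi>0\}$. This contradicts Lemma 5. $\square$

### 4.3. Limits of the Two Constructions

Theorem 1 cannot cover all smooth families or provide a common modulus of continuity, and Theorem 3 cannot cover all segments. The arguments are classical in the theory of separate continuity [10,23].

**Proposition 2.** *Let $C$ be a test set, and let $f:C\to\mathbb R^m$ be injective.*

1. *There is a $C^\infty$ curve in $C$ along which $f$ is discontinuous.*
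2. *Let $\omega$ be positive on $(0,\infty)$, with $\omega(r)\to0$ as $r\to0$. On some segment in $C$, no bound $\|f(z)-f(z')\|\le M\omega(\|z-z'\|)$ holds for all $z\ne z'$.*

**Proof of Proposition 2.** By invariance of dimension, $f$ is not continuous on any $D$-dimensional box in $C$.

For the first claim, let $z$ be a discontinuity. Take smooth functions $\beta_i:[0,1]\to[0,1]$ with disjoint supports in $(0,1]$ and $\beta_i(1/i)=1$. Choose $z_i\in C$ with $\|z_i-z\|\,\|\beta_i\|_{C^i}\le2^{-i}$ and with $f(z_i)$ bounded away from $f(z)$. Then $z+\sum_i\beta_i(s)(z_i-z)$ is the required curve.

Suppose that the second claim fails. Take a box in $C$ and write its points as $(t,y)$, with $t$ the first coordinate. By Baire's theorem, a single constant $M$ works in the $t$-direction for a dense set of $y$ in some open box $J$.

For fixed $t\ne t'$, the function $y\mapsto\|f(t,y)-f(t',y)\|$ is separately continuous. By Kempisty's theorem [24], if a separately continuous function on $J$ exceeds a number at one point, it exceeds that number on a nonempty open set. Hence, the bound holds for all $y\in J$. Shrinking the box and repeating the argument for each coordinate gives a box on which $f$ is continuous, a contradiction. $\square$

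## 5. Conclusions

The dense discontinuities found in [7] are hard to observe. For a universal reservoir with $m$ outputs, a random affine family with $\lceil m/2\rceil$ parameters almost surely exposes them, but all tame families with fewer parameters can miss them. Unbounded gain is easier to observe: two parameters almost surely suffice for every $m$, while one can fail with probability arbitrarily close to one as soon as $m\ge3$. Smooth responses in sampled one-parameter experiments therefore do not rule out universality.

As in [7], our reservoirs are functionals, and we make no claim about their physical realization. We also leave open whether the probability $1-\varepsilon$ of a smooth response in Theorem 3 can be raised to exactly one.

## References

1. Jaeger, H. *The "Echo State" Approach to Analysing and Training Recurrent Neural Networks*; GMD Report 148, 2001.
2. Maass, W.; Natschläger, T.; Markram, H. Real-time computing without stable states: A new framework for neural computation based on perturbations. *Neural Comput.* **2002**, *14*, 2531–2560.
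3. Grigoryeva, L.; Ortega, J.-P. Echo state networks are universal. *Neural Netw.* **2018**, *108*, 495–508.
4. Álvarez-López, A.; Ortega, J.-P.; Rossmannek, F. Echo states, synchronization, and universality for continuous-time recurrent neural networks. *arXiv* **2026**, arXiv:2612.30242.
5. Sugiura, S.; Ariizumi, R.; Asai, T.; Azuma, S. Nonessentiality of reservoir's fading memory for universality of reservoir computing. *IEEE Trans. Neural Netw. Learn. Syst.* **2024**, *35*, 16801–16815.
6. Sugiura, S.; Ariizumi, R.; Asai, T.; Azuma, S. Existence of reservoir with finite-dimensional output for universal reservoir computing. *Sci. Rep.* **2024**, *14*, 8448.
7. Sugiura, S.; Ariizumi, R.; Asai, T.; Azuma, S. Necessary and sufficient reservoir condition for universal reservoir computing. *Mathematics* **2025**, *13*, 3440.
8. Roig, A.; Muñoz, M.A.; Morales, G.B. Driven criticality links universal computation and optimal representations. *arXiv* **2026**, arXiv:2607.21232.
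9. Adams, H.; Frick, F.; Harrison, M.; Sadovek, N.; Superdock, M. Quantifying discontinuity. *arXiv* **2025**, arXiv:2511.07636.
10. Ciesielski, K.C.; Miller, D. A continuous tale on continuous and separately continuous functions. *Real Anal. Exch.* **2016**, *41*, 19–54.
11. Ciesielski, K.C.; Glatzer, T. Sets of discontinuities for functions continuous on flats. *Real Anal. Exch.* **2014**, *39*, 117–138.
12. Banakh, T.; Maslyuchenko, O. Linearly continuous functions and $F_\sigma$-measurability. *arXiv* **2019**, arXiv:1905.04575.
13. van den Dries, L. *Tame Topology and O-minimal Structures*; Cambridge University Press, 1998.
14. van den Dries, L.; Miller, C. On the real exponential field with restricted analytic functions. *Isr. J. Math.* **1994**, *85*, 19–56.
15. Federer, H.; Fleming, W.H. Normal and integral currents. *Ann. Math.* **1960**, *72*, 458–520.
16. Engelking, R. *Dimension Theory*; North-Holland, 1978.
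17. Erdős, P. On extremal problems of graphs and generalized graphs. *Isr. J. Math.* **1964**, *2*, 183–190.
18. Matoušek, J. *Using the Borsuk–Ulam Theorem*; Springer, 2003.
19. Peres, Y.; Simon, K.; Solomyak, B. Fractals with positive length and zero Buffon needle probability. *Am. Math. Mon.* **2003**, *110*, 314–325.
20. Alberti, G.; Bölcskei, H.; De Lellis, C.; Koliander, G.; Riegler, E. Lossless analog compression. *arXiv* **2018**, arXiv:1803.06887.
21. Alberti, G.; Bianchini, S.; Crippa, G. Structure of level sets and Sard-type properties of Lipschitz maps. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* **2013**, *12*, 863–902.
22. Falconer, K.J. Continuity properties of $k$-plane integrals and Besicovitch sets. *Math. Proc. Camb. Philos. Soc.* **1980**, *87*, 221–226.
23. Kershner, R. The continuity of functions of many variables. *Trans. Am. Math. Soc.* **1943**, *53*, 83–100.
24. Kempisty, S. Sur les fonctions quasicontinues. *Fund. Math.* **1932**, *19*, 184–197.
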